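\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RRa}{\texorpdfstring{\ensuremath{\mathtt{RR}_1}}{RR1}}
\newcommand{\RRb}{\texorpdfstring{\ensuremath{\mathtt{RR}_2}}{RR2}}
\newcommand{\RRab}{\texorpdfstring{\ensuremath{\mathtt{RR}_2\oplus\mathtt{RR}_1}}{RR2+RR1}}

\title{Cubic Bias Takes Three Step Sizes:\\
A Correction and a Short Proof for Extrapolated Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

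\begin{document}
\maketitle

\begin{abstract}
Finite-sum variational inequalities are commonly solved by stochastic gradient
steps of constant size $\gamma$, which leave a persistent bias. The main theorem
of Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026) states that random
reshuffling, extrapolated over the step sizes $\gamma$ and $2\gamma$, has bias
$\bigO(\gamma^3)$ and mean-squared error (MSE) $\bigO(\gamma^2)$. \emph{The bias
claim is false, so the theorem cannot be proved as stated}: for a sum of two
scalar quadratics the limiting bias is at least $2\gamma^2/9$. We give a short
proof of a corrected theorem. The MSE claim holds under the original hypotheses.
The cubic bias claim holds, for last and averaged iterates, if one adds a run
with step size $\gamma/2$ and assumes a second-order Taylor expansion at the
solution. Neither change can be omitted. Under the same Taylor assumption, we
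determine exactly when the original method has cubic bias, and we improve its MSE
bound to $\bigO(\gamma^3)$. The proof has two steps: (i) one pass over the data
contracts towards the solution, whatever the order; and (ii) a Taylor expansion
of that pass leads three times to the same scalar recursion. No Markov chain
theory is needed.
\end{abstract}

\section{Introduction}

Variational inequality problems (VIPs) cover loss minimization, saddle-point
problems and equilibria of games. Without constraints, the task is to find a zero
$x^*$ of an operator $F$, which in learning applications is an average of $n$
components. Stochastic gradient descent (SGD) evaluates one component per step.
With a constant step size $\gamma$ it forgets its starting point quickly, but in
general it does not converge to $x^*$. Its long-run error is measured by
\[
\mathrm{MSE}=\limsup_{k\to\infty}\E\|x_k-x^*\|^2,
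\qquad
\mathrm{bias}=\limsup_{k\to\infty}\|\E x_k-x^*\|.
\]
Two standard devices reduce these quantities.

\smallskip
\noindent$\blacktriangleright$ \emph{Random reshuffling} (\RRa) visits all
components once per epoch, in a fresh random order. The sampling errors then
cancel to first order over an epoch, and the MSE falls from $\bigO(\gamma)$ to
$\bigO(\gamma^2)$ \citep{gop,mkr,das}.

\smallskip
\noindent$\blacktriangleright$ \emph{Richardson--Romberg extrapolation} (\RRb)
combines runs with different step sizes \citep{ddb,vgcx}. If the mean error at
step size $\eta$ is $\eta a+\eta^2b+\bigO(\eta^3)$, then twice the run at
$\gamma$ minus the run at $2\gamma$ has mean error
$-2\gamma^2b+\bigO(\gamma^3)$.

\smallskip
\citet{evv}, whom we cite as EVV, study the composition of the two. Their main
result, Theorem~4.6, concerns quasi-strongly monotone problems with Lipschitz
components. It asserts that the extrapolated epoch iterates
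$X_k=2x_k^{[\gamma]}-x_k^{[2\gamma]}$ satisfy
\begin{align}
\|\E X_k-x^*\|&\le c(1-\rho)^k+\bigO(\gamma^3),\label{eq:last}\\
\Bigl\|\E\Bigl[\frac1k\sum_{m=1}^kX_m\Bigr]-x^*\Bigr\|
  &\le\frac{c/\rho}{k}+\bigO(\gamma^3),\label{eq:avg}\\
\E\|X_k-x^*\|^2&\le c(1-\rho)^k+\bigO(\gamma^2)\label{eq:mse}
\end{align}
for some $c<\infty$ and $\rho\in(0,1)$. The claim is repeated in the survey of
\citet[Section~7.4]{survey}. Its proof, the only one we know of, uses Gaussian
smoothing, Harris recurrence, fourth moments of sampling without replacement, and
a spectral analysis of tensor products. The cubic bounds require the coefficient
$b$ above to vanish, and it need not. We therefore ask:
\begin{equation}
\parbox{0.8\textwidth}{\centering\itshape
Which form of the cubic bias theorem is true, and how much machinery does it
require?}
\tag{$\bigstar$}
\end{equation}

\paragraph{Our contributions.}
We cannot prove the theorem of EVV at full strength, because \eqref{eq:last} and
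\eqref{eq:avg} fail for their algorithm. We prove the following instead.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\textbf{Main Result} \emph{(informal; see
Theorem~\ref{thm:main}).} Let $F$ be quasi-strongly monotone, with Lipschitz
components that are smooth at $x^*$. Then \eqref{eq:last}--\eqref{eq:mse} all
hold for
\[
X_k=\tfrac13\bigl(8x_k^{[\gamma/2]}-6x_k^{[\gamma]}+x_k^{[2\gamma]}\bigr).
\]
The two-run combination $2x_k^{[\gamma]}-x_k^{[2\gamma]}$ always satisfies
\eqref{eq:mse}. It satisfies \eqref{eq:last} and \eqref{eq:avg} if and only if an
explicit vector $b$ is zero.}}
\end{center}

\noindent$\star$ \emph{An elementary proof.} We estimate expectations at finite
times and never construct a stationary distribution. The argument
(Appendices~\ref{app:roadmap}--\ref{app:bias}) uses no result from the
literature. It covers every step size allowed by EVV, with or without smoothing.

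\smallskip
\noindent$\star$ \emph{Necessity of both corrections.} Two step sizes do not give
cubic bias even for quadratics (Proposition~\ref{prop:quadratic}). Under
Lipschitz continuity alone, no fixed extrapolation rule guarantees bias
$\bigO(\gamma^p)$ for any $p>1$ (Proposition~\ref{prop:rough}).

\smallskip
\noindent$\star$ \emph{A cubic MSE bound.} For smooth problems the unmodified
algorithm of EVV has MSE $\bigO(\gamma^3)$, one order better than
\eqref{eq:mse}.

\section{Problem setup and assumptions}

\paragraph{Variational inequalities.}
Given $F_1,\dots,F_n:\R^d\to\R^d$, we seek a zero of $F=\frac1n\sum_iF_i$. We use
the Euclidean norm and its operator norm, and write
$\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$.

\paragraph{Blanket assumptions.}
The following two conditions hold throughout.

\begin{assumption}[Quasi-strong monotonicity]\label{as:mono}
There are $x^*\in\R^d$ and $\mu>0$ such that $F(x^*)=0$ and
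$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
Every $F_i$ is $L$-Lipschitz.
\end{assumption}

These are the hypotheses of EVV's Theorem~4.6, whose further condition on the
moments of $F_i(x^*)$ is automatic for a finite sum. They imply $\mu\le L$. Put
$g_i=F_i(x^*)$, so that $\sum_ig_i=0$. For the bias we need one more condition.

\begin{assumption}[Taylor expansion at the solution]\label{as:taylor}
There are matrices $A_i$ and bilinear maps $Q_i:\R^d\times\R^d\to\R^d$ such that,
as $v\to0$,
\begin{equation}\label{eq:taylor2}
F_i(x^*+v)=g_i+A_iv+Q_i[v,v]+\bigO(\|v\|^3).
\end{equation}
\end{assumption}

This holds, for instance, when each $F_i$ is $C^3$ near $x^*$. EVV do not list
such a hypothesis, but their proof expands the one-pass map to the same order. A
Lipschitz map grows at most linearly. Hence, with a larger constant,
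\eqref{eq:taylor2} holds for \emph{all} $v\in\R^d$, and so does
\begin{equation}\label{eq:taylor1}
F_i(x^*+v)=g_i+A_iv+\bigO(\|v\|^2).
\end{equation}
Let $A=\frac1n\sum_iA_i$ and $Q=\frac1n\sum_iQ_i$. Since
$Av=\lim_{t\downarrow0}F(x^*+tv)/t$, we have $\|A\|\le L$ and
$\langle Av,v\rangle\ge\mu\|v\|^2$. In particular $A$ is invertible. It need not
be symmetric.

\section{The algorithmic framework}

A run of SGD--\RRa{} with step size $\eta$ starts from a fixed point $x_0$. Epoch
$k$ draws a uniform permutation $\omega$ of $\{1,\dots,n\}$ and a perturbation
$\xi=(\xi_1,\dots,\xi_n)$, independently of each other and of earlier epochs. It
then computes
\begin{equation}\label{eq:pass}
y_1=x_k,\qquad
y_{j+1}=y_j-\eta\bigl(F_{\omega(j)}(y_j)+\eta\xi_j\bigr)\quad(1\le j\le n),
\qquad x_{k+1}=y_{n+1}.
\end{equation}
We write $x_k^{[\eta]}$ when the step size matters.

\paragraph{On smoothing.}
We require only that $\E\xi_j=0$ and $\E(\sum_j\|\xi_j\|)^3\le\tau$, with $\tau$
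independent of $k$ and $\eta$. EVV add to the oracle a centered Gaussian whose
standard deviation is proportional to the step size. They do so at every step in
their Algorithm~1, and once per epoch in their proofs. Both versions are covered,
and so is $\xi=0$.

\paragraph{Extrapolation.}
We compare the output $\hat x_k$ of EVV with the next entry $\tilde x_k$ of the
classical Richardson table:
\begin{equation}\label{eq:extrap}
\hat x_k=2x_k^{[\gamma]}-x_k^{[2\gamma]},
\qquad
\tilde x_k=\tfrac83x_k^{[\gamma/2]}-2x_k^{[\gamma]}+\tfrac13x_k^{[2\gamma]}.
\end{equation}
The runs may share their randomness or be independent.

\section{Theoretical Guarantees}

Set
\[
\gamma_{\max}=\frac{\mu}{3nL^2},\qquad \rho_\eta=\frac{n\eta\mu}{5}.
\]
The step-size limit in EVV's theorem is the minimum of $\gamma_{\max}$ and two
other quantities, so our range contains theirs. The constants $c$ and those
hidden in $\bigO(\cdot)$ may depend on the problem (including $n$ and $d$), on
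$x_0$ and on $\tau$. They never depend on $k$ or on the step size.

\subsection{Convergence Guarantees for \RRa}

We begin with a moment bound for a single run.

\begin{theorem}\label{thm:moments}
Let Assumptions~\ref{as:mono} and~\ref{as:lip} hold, and let
$0<\eta\le2\gamma_{\max}$. Then
\[
\|x_k-x^*\|_{L^3}\le(1-\rho_\eta)^k\|x_0-x^*\|+\bigO(\eta).
\]
\end{theorem}

To describe the mean, let $\omega$ be a uniform permutation, put
$s_j=\sum_{l<j}g_{\omega(l)}$, and define
\begin{align}
a&=-\frac1{2n}A^{-1}\sum_{i=1}^nA_ig_i,\label{eq:a}\\
b&=\frac1nA^{-1}\,\E\sum_{j=1}^n\Bigl(\sum_{l<j}A_{\omega(j)}A_{\omega(l)}(a-s_l)
   -Q_{\omega(j)}[a-s_j,a-s_j]\Bigr).\label{eq:b}
\end{align}
Neither vector depends on the step size or on the perturbation.

\begin{theorem}\label{thm:expansion}
Let Assumptions~\ref{as:mono}--\ref{as:taylor} hold, and let
$0<\eta\le2\gamma_{\max}$. Then
\begin{align}
\E\|x_k-x^*-\eta a\|^2&\le c(1-\rho_\eta)^k+\bigO(\eta^3),\label{eq:var}\\
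\|\E x_k-x^*-\eta a-\eta^2b\|&\le c(1-\rho_\eta)^k+\bigO(\eta^3).\label{eq:mean}
\end{align}
\end{theorem}

\begin{remark}
The bound \eqref{eq:var} is what keeps the proof short. The fluctuations around
$x^*+\eta a$ have second moment $\bigO(\eta^3)$, so they affect only the
remainder in \eqref{eq:mean}. Their covariance never has to be computed.
\end{remark}

\subsection{Convergence Guarantees for \RRab}

Taking linear combinations gives the corrected form of EVV's theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mono} and~\ref{as:lip} hold. Let
$0<\gamma\le\gamma_{\max}$ and $\rho=n\gamma\mu/10$.
\begin{enumerate}
\item[(i)] The MSE bound \eqref{eq:mse} holds for $X_k=\hat x_k$ and for
$X_k=\tilde x_k$.
\end{enumerate}
If Assumption~\ref{as:taylor} also holds, then:
\begin{enumerate}
\item[(ii)] The cubic bias bounds \eqref{eq:last} and \eqref{eq:avg} hold for
$X_k=\tilde x_k$.
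\item[(iii)] They also hold for $X_k=\hat x_k+2\gamma^2b$. Consequently, each of
them holds for $X_k=\hat x_k$ if and only if $b=0$.
\item[(iv)] For both $X_k=\hat x_k$ and $X_k=\tilde x_k$,
\[
\E\|X_k-x^*\|^2\le c(1-\rho)^k+\bigO(\gamma^3).
\]
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & One run & Two runs ($\hat x_k$) & Three runs ($\tilde x_k$)\\
\midrule
Bias & $\gamma\|a\|+\bigO(\gamma^2)$ & $2\gamma^2\|b\|+\bigO(\gamma^3)$
     & $\bigO(\gamma^3)$\\
MSE  & $\bigO(\gamma^2)$ & $\bigO(\gamma^3)$ & $\bigO(\gamma^3)$\\
\bottomrule
\end{tabular}
\caption{Long-run errors of reshuffled SGD under
Assumptions~\ref{as:mono}--\ref{as:taylor}.}
\end{table}

\section{Counterexamples}

\paragraph{Two step sizes are not enough.}
We use the instance of \citet[Example~3.2]{gop}, who studied it with decreasing
step sizes. With a constant step size its mean can be computed exactly.

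\begin{proposition}\label{prop:quadratic}
Let $d=1$, $n=2$, $F_1(x)=x-1$ and $F_2(x)=2x+1$.
Assumptions~\ref{as:mono}--\ref{as:taylor} hold with $x^*=0$, $\mu=3/2$ and
$L=2$. For every $x_0$ and every $0<\gamma<1/4$,
\[
\lim_{k\to\infty}\E\hat x_k
=\lim_{k\to\infty}\E\Bigl[\frac1k\sum_{m=1}^k\hat x_m\Bigr]
=\frac{2\gamma^2}{(3-2\gamma)(3-4\gamma)}\ \ge\ \frac{2\gamma^2}{9}.
\]
Thus \eqref{eq:last} and \eqref{eq:avg} fail for $\hat x_k$, even if $c$ and
$\rho$ may depend on $\gamma$.
\end{proposition}

\begin{proof}
Let $M=(1-\eta)(1-2\eta)$, which lies in $(0,1)$ for $0<\eta<1/2$. Without
perturbation, the order $(1,2)$ maps $x$ to $Mx-2\eta^2$, and the order $(2,1)$
maps $x$ to $Mx+\eta^2$. The updates are affine, so the perturbation adds a term
of mean zero. Therefore $\E x_{k+1}=M\,\E x_k-\eta^2/2$, and
\begin{equation}\label{eq:exact}
\lim_{k\to\infty}\E x_k^{[\eta]}=-\frac{\eta}{2(3-2\eta)}
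=-\frac{\eta}{6}-\frac{\eta^2}{9}+\bigO(\eta^3).
\end{equation}
Hence $\E\hat x_k\to\gamma/(3-4\gamma)-\gamma/(3-2\gamma)$. The averages of a
convergent sequence have the same limit.
\end{proof}

For this instance \eqref{eq:a} and \eqref{eq:b} give $a=-1/6$ and $b=-1/9$, in
agreement with \eqref{eq:exact}. Another pair of step sizes would not help. Call
$\sum_iw_ix_k^{[t_i\gamma]}$ an \emph{extrapolation rule} if the sum is finite,
the $w_i\in\R$ and $t_i>0$ are fixed, and $\sum_iw_i=1$. By \eqref{eq:exact},
cubic bias requires $\sum_iw_it_i=\sum_iw_it_i^2=0$. This is impossible with
fewer than three distinct $t_i$.

\begin{remark}[The gap in the earlier proof]
Equation~\eqref{eq:exact} also contradicts Lemma~4.5 of EVV, according to which
the bias of one run has no quadratic term. In their Appendix~F.2, the coefficient
of $\gamma$ is built from the stationary distribution and from derivatives of the
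one-pass map. Both depend on $\gamma$. Their Appendix~F.3 then uses the same
coefficient for $\gamma$ and for $2\gamma$.
\end{remark}

\paragraph{Lipschitz continuity is not enough.}
Theorem~\ref{thm:moments} gives every extrapolation rule a bias of
$\bigO(\gamma)$. Without Assumption~\ref{as:taylor}, this exponent cannot be
raised, however many runs are used.

\begin{proposition}\label{prop:rough}
Fix an extrapolation rule and $p>1$. There is an instance with $d=1$, $n=2$ and
$x_0=x^*$ that satisfies Assumptions~\ref{as:mono} and~\ref{as:lip}, and for
which the bias of the rule is not $\bigO(\gamma^p)$ as $\gamma\to0$.
\end{proposition}

\section{Conclusion}

The bias of reshuffled SGD on a smooth problem has, in general, both a linear and
a quadratic term. Two step sizes remove the first, which already brings the MSE
down to $\bigO(\gamma^3)$. A third removes the second and yields the cubic bias
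sought by EVV. Both facts follow from estimates on a single pass over the data.

\newpage
\appendix
\begin{center}{\Large\scshape Supplemental Material}\end{center}

\section{Additional Related Literature}

\paragraph{Reshuffling.}
The setting, the two-run algorithm and the target bounds are those of EVV. The
closest earlier work in method is \citet{gop}. For strongly convex minimization
with decreasing steps, they first bound the error along every sample path and
then isolate its leading term. The vector $\frac12\sum_iA_ig_i$ in \eqref{eq:a}
is theirs, as is the observation that removing the leading bias accelerates the
method. Comparing an epoch with one full step is standard, and \citet{das} treat
strongly monotone operators under adversarial orders. MSE bounds with separate
terms of orders $\eta^2$ and $\eta^3$, related to \eqref{eq:var}, are known for
minimization \citep{hs,li}. \citet{sw} expand an epoch in the step size by
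viewing it as a splitting integrator.

\paragraph{Bias expansions and extrapolation.}
The plan of combining a Taylor expansion with moment bounds follows \citet{ddb},
who apply it to the stationary law of SGD with independent samples. Extrapolation
over more than two step sizes is classical. \citet{hcx} use it for linear
stochastic approximation with Markovian data, and \citet{llrw} use three step
sizes for SGD with independent samples. \citet{zhcx} show that nonsmooth
stochastic approximation can have a bias of fractional order.
Proposition~\ref{prop:rough} exhibits a similar effect under reshuffling.

\paragraph{Limitations.}
Like the theorem they correct, our bounds concern the order in $\gamma$ for a
fixed problem. We do not track the dependence of the constants on $n$ or $L/\mu$.
The third run increases the number of oracle calls per epoch by half. The
ergodicity and limit theorems of EVV are separate results, which we neither use
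nor reprove.

\section{Proof Roadmap}\label{app:roadmap}

Appendix~\ref{app:moments} shows that every pass contracts towards the solution,
which gives Theorem~\ref{thm:moments}. Appendix~\ref{app:bias} expands the mean
of one pass and deduces Theorems~\ref{thm:expansion} and~\ref{thm:main}.
Appendix~\ref{app:rough} proves Proposition~\ref{prop:rough} and is not needed
for the upper bounds.

We translate so that $x^*=0$. When discussing a single run, we fix
$0<\eta\le2\gamma_{\max}$ and write
\[
\rho=\rho_\eta,\qquad h=n\eta L,\qquad \eps_p(k)=(1-\rho)^k+\eta^p .
\]
The step-size limit and $\mu\le L$ give $\rho\le\frac2{15}$, $h\le\frac23$ and
$h^2\le\frac{10}3\rho$. Note also that $\eta=\bigO(1)$.

\subsection{Warm-Up: Two Inequalities}

Let $T$ be either $F$ or $A$. Then $\langle T(x),x\rangle\ge\mu\|x\|^2$ and
$\|T(x)\|\le L\|x\|$, so
$\|x-n\eta T(x)\|^2\le(1-10\rho+h^2)\|x\|^2\le(1-\frac{20}3\rho)\|x\|^2$. Hence
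\begin{equation}\label{eq:fullstep}
\|x-n\eta T(x)\|\le\bigl(1-\tfrac{10}3\rho\bigr)\|x\|.
\end{equation}

\begin{lemma}\label{lem:rec}
If nonnegative numbers $v_k$ satisfy
$v_{k+1}\le(1-2\rho)v_k+C\eta\,\eps_p(k)$ for all $k\ge0$, then
$v_k\le K\eps_p(k)$, where $K=\max\{v_0,\,5C/(n\mu)\}$.
\end{lemma}

\begin{proof}
The claim holds at $k=0$. If it holds at $k$, then $C\eta\le K\rho$ gives
$v_{k+1}\le K(1-\rho)\eps_p(k)\le K\eps_p(k+1)$.
\end{proof}

\section{Proof of the Moment Bound (Theorem~\ref{thm:moments})}\label{app:moments}

Consider one pass \eqref{eq:pass} from $x=y_1$ to $x^+=y_{n+1}$. Put
\[
Z=1+\sum_j\|\xi_j\|,\qquad r=\|x\|+\eta Z .
\]

\begin{lemma}[One pass contracts]\label{lem:contract}
Uniformly in $x$, $\omega$ and $\xi$,
\[
\max_{j\le n+1}\|y_j-x\|=\bigO(\eta r),
\qquad
\|x^+\|\le(1-\rho)\|x\|+\bigO(\eta^2Z).
\]
\end{lemma}

\begin{proof}
Let $\delta_j=\|y_j-x\|$. Since $\|F_i(y_j)\|\le\|g_i\|+L(\delta_j+\|x\|)$, we
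have
\[
\delta_{j+1}+\|x\|\le(1+\eta L)(\delta_j+\|x\|)+\bigO(\eta Z).
\]
Starting from $\delta_1=0$, this gives
$\delta_j\le\bigl((1+\eta L)^{j-1}-1\bigr)\|x\|+\bigO(\eta Z)$, which proves the
first claim.

Each component is used once, so $\sum_jF_{\omega(j)}(x)=nF(x)$. Summing the
bounds on $\delta_j$,
\[
\|x^+-(x-n\eta F(x))\|\le\eta L\sum_{j=1}^n\delta_j+\eta^2Z
\le\bigl((1+\eta L)^n-1-h\bigr)\|x\|+\bigO(\eta^2Z).
\]
The coefficient of $\|x\|$ is at most
$e^h-1-h\le\frac{h^2/2}{1-h/3}\le\frac23h^2\le\frac{20}9\rho$. The second claim
now follows from \eqref{eq:fullstep}, because $\frac{10}3-\frac{20}9>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Since $\|Z\|_{L^3}=\bigO(1)$, Lemma~\ref{lem:contract} and Minkowski's inequality
give $\|x_{k+1}\|_{L^3}\le(1-\rho)\|x_k\|_{L^3}+\bigO(\eta^2)$. Iterate, and use
$\eta^2/\rho=\bigO(\eta)$.
\end{proof}

\section{Proof of the Bias Bounds (Theorems~\ref{thm:expansion}
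and~\ref{thm:main})}\label{app:bias}

\subsection{Preparatory Lemma: The Mean of One Pass}

\begin{lemma}\label{lem:expand}
Let Assumptions~\ref{as:mono}--\ref{as:taylor} hold. There is a matrix $B$,
independent of $\eta$, with the following property. For a pass started at any
fixed $x$, with $u=x-\eta a$ and $R=\|x\|+\eta$,
\begin{align}
\E[x^+-x]&=-n\eta Au+\bigO(\eta R^2),\label{eq:drift1}\\
\E[x^+-x]&=-n\eta\bigl(A(u-\eta^2b)+\eta Bu+Q[u,u]\bigr)+\bigO(\eta R^3).
\label{eq:drift2}
\end{align}
\end{lemma}

\begin{proof}
Let $z_j=x-\eta s_j$. We have $\eta\le r$ and $z_j=\bigO(r)$, and
$y_j=\bigO(r)$ by Lemma~\ref{lem:contract}. We substitute twice into the identity
\[
y_j=x-\eta\sum_{l<j}\bigl(F_{\omega(l)}(y_l)+\eta\xi_l\bigr).
\]
First, Lipschitz continuity gives $F_{\omega(l)}(y_l)=g_{\omega(l)}+\bigO(r)$, so
$y_j=z_j+\bigO(\eta r)$. By \eqref{eq:taylor1},
\begin{equation}\label{eq:F1}
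F_{\omega(j)}(y_j)=g_{\omega(j)}+A_{\omega(j)}z_j+\bigO(r^2).
\end{equation}
Second, substituting \eqref{eq:F1} gives
$y_j=z_j-\eta\sum_{l<j}(A_{\omega(l)}z_l+\eta\xi_l)+\bigO(\eta r^2)$. By
\eqref{eq:taylor2},
\begin{equation}\label{eq:F2}
\begin{split}
F_{\omega(j)}(y_j)={}&g_{\omega(j)}+A_{\omega(j)}z_j+Q_{\omega(j)}[z_j,z_j]\\
&-\eta\sum_{l<j}A_{\omega(j)}\bigl(A_{\omega(l)}z_l+\eta\xi_l\bigr)+\bigO(r^3).
\end{split}
\end{equation}

Now $\E[x^+-x]=-\eta\,\E\sum_jF_{\omega(j)}(y_j)$, and $\E r^p=\bigO(R^p)$ for
$p=2,3$. The terms $g_{\omega(j)}$ sum to zero. The terms containing $\xi_l$ have
mean zero, since $\xi$ is independent of $\omega$. One index precedes another in
$\omega$ with probability $\frac12$, so
\[
\E\sum_jA_{\omega(j)}s_j=\frac12\sum_iA_i\sum_{m\ne i}g_m
=-\frac12\sum_iA_ig_i=nAa .
\]
Thus $\E\sum_jA_{\omega(j)}z_j=nAu$, and \eqref{eq:F1} yields \eqref{eq:drift1}.

The remaining explicit terms of \eqref{eq:F2} have expected sum $n\,q(x,\eta)$,
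where
\[
q(x,\eta)=\frac1n\,\E\sum_j\Bigl(Q_{\omega(j)}[z_j,z_j]
-\eta\sum_{l<j}A_{\omega(j)}A_{\omega(l)}z_l\Bigr).
\]
Write $z_j=u+\eta(a-s_j)$ and collect powers of $\eta$. The term without $\eta$
is $Q[u,u]$. The coefficient of $\eta$ is linear in $u$; call it $Bu$. The
coefficient of $\eta^2$ is $-Ab$, by \eqref{eq:b}. This proves
\eqref{eq:drift2}.
\end{proof}

\subsection{Assembling the Lemmas: Proof of Theorem~\ref{thm:expansion}}

\begin{proof}
Put $u_k=x_k-\eta a$ and $R_k=\|x_k\|+\eta$. Then $u_k=\bigO(R_k)$, and
Theorem~\ref{thm:moments} gives $\E R_k^p=\bigO(\eps_p(k))$ for $p=2,3$. By
\eqref{eq:fullstep}, $\|I-n\eta A\|\le1-2\rho$. We use Lemma~\ref{lem:expand}
conditionally on $x_k$, and apply Lemma~\ref{lem:rec} three times. Each time the
initial value is $\bigO(1)$.

\smallskip
\noindent\emph{The mean to first order.} By \eqref{eq:drift1},
\[
\E u_{k+1}=(I-n\eta A)\,\E u_k+\bigO(\eta\,\eps_2(k)).
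\]
Hence $\|\E u_k\|=\bigO(\eps_2(k))$.

\smallskip
\noindent\emph{The second moment.} Let $\Delta_k=x_{k+1}-x_k$.
Lemma~\ref{lem:contract} and $\eta\le R_k$ give
$\E\|\Delta_k\|^2=\bigO(\eta^2\E R_k^2)=\bigO(\eta\,\E R_k^3)$. By
\eqref{eq:drift1},
\begin{align*}
\E\|u_{k+1}\|^2
&=\E\|u_k\|^2+2\,\E\langle u_k,\Delta_k\rangle+\E\|\Delta_k\|^2\\
&=\E\|u_k\|^2-2n\eta\,\E\langle u_k,Au_k\rangle+\bigO(\eta\,\E R_k^3)\\
&\le(1-2\rho)\,\E\|u_k\|^2+\bigO(\eta\,\eps_3(k)).
\end{align*}
Hence $\E\|u_k\|^2=\bigO(\eps_3(k))$, which is \eqref{eq:var}.

\smallskip
\noindent\emph{The mean to second order.} By the two previous steps,
$\eta B\,\E u_k$ and $\E Q[u_k,u_k]$ are both $\bigO(\eps_3(k))$. So
\eqref{eq:drift2} gives
\[
\E u_{k+1}-\eta^2b=(I-n\eta A)(\E u_k-\eta^2b)+\bigO(\eta\,\eps_3(k)).
\]
Hence $\|\E u_k-\eta^2b\|=\bigO(\eps_3(k))$, which is \eqref{eq:mean}.
\end{proof}

\subsection{Extrapolation: Proof of Theorem~\ref{thm:main}}

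\begin{proof}
Here $\rho=n\gamma\mu/10$. Both estimators in \eqref{eq:extrap} have the form
$X_k=\sum_iw_ix_k^{[t_i\gamma]}$ with $\frac12\le t_i\le2$. Each run therefore
has $t_i\gamma\le2\gamma_{\max}$ and $\rho_{t_i\gamma}\ge\rho$. The weights
satisfy
\[
\sum_iw_i=1,\qquad\sum_iw_it_i=0,\qquad
\sum_iw_it_i^2=\begin{cases}-2&\text{for }\hat x_k,\\
\phantom{-}0&\text{for }\tilde x_k.\end{cases}
\]
Part (i) follows from Theorem~\ref{thm:moments} and the triangle inequality in
$L^2$. Part (iv) follows in the same way from \eqref{eq:var}, since
$X_k=\sum_iw_i(x_k^{[t_i\gamma]}-t_i\gamma a)$. By \eqref{eq:mean},
\[
\Bigl\|\E X_k-\gamma^2b\sum_iw_it_i^2\Bigr\|\le c(1-\rho)^k+\bigO(\gamma^3).
\]
This is \eqref{eq:last} for $\tilde x_k$ and for $\hat x_k+2\gamma^2b$. Averaging
over epochs gives \eqref{eq:avg}, because $\sum_{m\ge1}(1-\rho)^m\le1/\rho$.
Letting $k\to\infty$, the bias of $\hat x_k$ and that of its averages both equal
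$2\gamma^2\|b\|+\bigO(\gamma^3)$. This is $\bigO(\gamma^3)$ exactly when $b=0$,
which completes (ii) and (iii).
\end{proof}

\section{Proof of the Lower Bound for Lipschitz Operators
(Proposition~\ref{prop:rough})}\label{app:rough}

\begin{proof}
The entire function $W(\beta)=\sum_iw_it_i^\beta$ has $W(0)=1$, so its zeros are
isolated. Choose $1<\beta<\min\{p,3/2\}$ with $W(\beta)\ne0$, and set
\[
\psi(x)=\tfrac12\min\{|x|^\beta,1\},\qquad
F_1(x)=x+\psi(x)+1,\qquad F_2(x)=x+\psi(x)-1 .
\]
The function $\psi$ is $\frac34$-Lipschitz and vanishes at $0$. Hence
Assumptions~\ref{as:mono} and~\ref{as:lip} hold with $x^*=0$, $\mu=\frac14$ and
$L=\frac74$. Start at $x_0=0$. All estimates below are for $\eta\to0$, uniformly
in $k$.

Let $\theta_k=\pm1$ be the constant term of the component used first in epoch
$k$. Let $\xi_{k,1},\xi_{k,2}$ be the perturbations of that epoch, and let $x_k'$
be the iterate after its first step. Then
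\begin{align}
x_k'&=(1-\eta)x_k-\eta\psi(x_k)-\eta\theta_k-\eta^2\xi_{k,1},\label{eq:mid}\\
x_{k+1}&=(1-\eta)^2x_k+\eta^2\zeta_k
-\eta\bigl((1-\eta)\psi(x_k)+\psi(x_k')\bigr),\label{eq:end}
\end{align}
where the variables $\zeta_k=\theta_k-(1-\eta)\xi_{k,1}-\xi_{k,2}$ are
independent and centered, with bounded variance.

By Theorem~\ref{thm:moments} and \eqref{eq:mid}, both $x_k$ and $x_k'$ are
$\bigO(\eta)$ in $L^3$. Since $2\beta<3$, both $\psi(x_k)$ and $\psi(x_k')$ are
$\bigO(\eta^\beta)$ in $L^2$. Unrolling \eqref{eq:end} and adding the variances
of the $\zeta$-terms, we get
\[
\|x_k\|_{L^2}=\bigO(\eta^{3/2})+\bigO(\eta^\beta)=o(\eta).
\]
Then \eqref{eq:mid} gives $\|x_k'+\eta\theta_k\|_{L^2}=o(\eta)$, and so
$\|x_k'\|_{L^\beta}=\eta+o(\eta)$. Because
$0\le\frac12|x|^\beta-\psi(x)\le x^2$, it follows that
\[
\E\psi(x_k)=o(\eta^\beta),\qquad\E\psi(x_k')=\tfrac12\eta^\beta+o(\eta^\beta).
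\]
Taking expectations in \eqref{eq:end} now gives
$\E x_{k+1}=(1-\eta)^2\,\E x_k-\frac12\eta^{1+\beta}+o(\eta^{1+\beta})$.
Therefore
\[
\limsup_{k\to\infty}\bigl|\E x_k+\tfrac14\eta^\beta\bigr|=o(\eta^\beta).
\]
The bias of the rule is thus $\frac14|W(\beta)|\gamma^\beta+o(\gamma^\beta)$,
which is not $\bigO(\gamma^p)$.
\end{proof}

\end{document}
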